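\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{var}
\DeclareMathOperator{\Cov}{cov}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\bs X}
\newcommand{\Xt}{\widetilde{\bs X}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}

\title{Prediction-anchored dimension reduction for\\ prediction-powered inference without ellipticity}
\author{Claude}
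\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient prediction-powered inference rests on the conditional mean of the outcome given the covariates and an external prediction. A single-index model makes this mean estimable, but fast methods for finding the index typically need elliptical covariates or a monotone link. We show that the prediction itself can replace both conditions. Suppose that it enters the index, and that its conditional density given the covariates lies within a small, fixed, link-dependent distance of a positive working density. Filtering the regression function along the prediction then makes the unknown link nearly linear. Under moment and covariance bounds on the $p$ covariates, a one-pass algorithm estimates the index from $n$ labels at the optimal rate $(p/n)^{1/2}$. This holds for every locally Lipschitz link whose derivative grows polynomially and has no spectral gap at frequency zero, a condition met as soon as the link is nonconstant and monotone on some half-line. The spectral condition is sharp: for every bounded Lipschitz link with a gap, statistical query algorithms need a power of $p$ that grows without bound with the size of the index. Given suitable pilot estimators and eighth moments, the resulting confidence intervals for generalized linear model coefficients are asymptotically valid whether or not the single-index model holds, and attain the efficiency bound under the above conditions when $p=o(n)$.
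\end{abstract}

\section{Introduction}

A trained model can supply a prediction for every unit in a study, including the many units whose outcome is too expensive to measure. Prediction-powered inference (PPI) combines such predictions with a small labelled sample, and remains valid however poor the predictions are \citep{ppi,ppipp}. Its variance is smallest when the raw prediction is replaced by the conditional mean of the outcome given the prediction and the covariates \citep{rrz,ji,xu}.

That conditional mean must be learned from the few available labels. For inference on generalized linear model (GLM) coefficients, \citet{lu} reduce the problem to one dimension by fitting an augmented GLM and smoothing along its index. Using the argument of \citet{liduan}, they prove that nothing is lost under a single-index model if the transformed prediction and the covariates are jointly elliptical and the outcome is correlated with the index. Ellipticity excludes binary and skewed covariates, and the correlation condition can fail for a U-shaped link. Their simulations suggest that ellipticity is not essential for good performance. This raises the question of when a sufficient index can be found without it.

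Existing methods answer only parts of this question. Semiparametric least squares \citep{ichimura} requires a global nonconvex optimization. Derivative-based estimators \citep{pss,hjs} smooth over all the covariates. Unlabelled data can help by estimating the score of the joint covariate density \citep{tian}, but that score does not exist for discrete covariates. Fast algorithms for general designs assume a monotone link \citep{ks,kkks}, while those for general links assume spherical symmetry or nearly Gaussian projections \citep{bpz}. Even for $p$ Gaussian covariates, statistical query and low-degree methods need about $p^{k/2}$ labels, where $k$ depends on the link and can be arbitrarily large \citep{damian}.

We exploit a feature of PPI that these methods do not use. A prediction built from auxiliary information varies even when the covariates are held fixed, and the unlabelled data describe this variation. Under a single-index model, changing the covariates only shifts the regression curve of the outcome on the prediction. Finding the index is therefore a matter of measuring shifts of one unknown curve.

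The paper makes three contributions. First, we characterize the links that a filter can make arbitrarily close to linear: they are those whose derivative has no spectral gap at frequency zero. For such links, subject to Lipschitz and growth conditions, we estimate the index at the parametric rate in one pass over the labels. The marginal law of the covariates need only satisfy moment and covariance bounds. Second, we show that the spectral condition marks a computational boundary. If the gap is $\omega$ and the covariate coefficients have norm at most $B$, our estimator works when $B\omega$ is below a constant. For every bounded Lipschitz link, statistical query algorithms need a power of $p$ at least proportional to $(B\omega)^2$ when $B\omega$ is large. Third, given standard pilot estimators, we obtain confidence intervals that are asymptotically valid and no longer than labelled-only intervals without any index model. Under the model they are efficient when $p=o(n)$.

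The closest earlier idea is the special regressor of \citet{lewbel}, who weights by the inverse conditional density of one covariate to linearize a threshold-crossing model. \citet{hh} read the coefficients of discrete covariates from shifts of a regression curve. Both rely on a form of monotonicity. We also borrow the use of smoothing to enlarge the basin of attraction in image registration \citep{lk}, and the differencing of pairs with similar indices \citep{ap}. To our knowledge, the spectral characterization and the guarantee for nonmonotone links under general designs are new.

In place of ellipticity, we require that the prediction enters the index and that a positive working density approximates its conditional density. The approximation need not be consistent, but the permitted error depends on the link and may be small. Our conditions therefore neither contain nor are contained in those of \citet{lu}. The results are theoretical: constants are not optimized and no simulations are reported.

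Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the supremum norm, and $*$ is convolution. The Fourier transform $\mathcal FF(\nu)=\int F(t)e^{-i\nu t}\,dt$ is extended to tempered distributions in the usual way. Convergence in distribution is written $\rightsquigarrow$, and $0/0=0$.

\section{Prediction-powered inference and single-index reduction}

\subsection{Data and target parameter}

Let $Y$ be the outcome, $\X\in\R^{p-1}$ the covariates, and $\Xt=(1,\X^\top)^\top$. Let $V=\tau(f)$ be a fixed one-to-one transformation of a scalar external prediction $f$. For a working GLM with cumulant function $A$, write $\mu_{\bs\theta}=A'(\Xt^\top\bs\theta)$ and let $\bs\theta^\ast$ be the unique solution of
\[
\E\{\Xt(Y-\mu_{\bs\theta})\}=\bs0 .
\]
The GLM may be misspecified. Our target is a contrast $\vartheta=\bs c^\top\bs\theta^\ast$. The dimension $p$, the vector $\bs c$ and the law of $(Y,V,\X)$ may change with $n$.

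\begin{assumption}\label{as:sampling}
We observe $n$ independent copies of $(Y,V,\X)$ and, independently, $N$ independent copies of $(V,\X)$, with $n/N$ bounded. A further independent training sample contains $n_0$ independent copies of $(Y,V,\X)$ and any number of unlabelled observations, where $n_0\to\infty$.
\end{assumption}

If $n_0=o(n)$, setting the training labels aside has no first-order cost. When $p=o(n)$, one can choose $n_0$ with $p=o(n_0)$ and $n_0=o(n)$. We write $\mathbb E_n$ and $\mathbb E_N$ for averages over the two main samples, and $\rho=n/(n+N)$.

\subsection{Optimal predicted scores and the index}

Define
\[
\bs J=\E\{A''(\Xt^\top\bs\theta^\ast)\Xt\Xt^\top\},\qquad
\bs u=\bs J^{-1}\bs c,\qquad m=\E(Y\mid V,\X).
\]
The labelled-only estimator of $\vartheta$ has influence function $\psi=\bs u^\top\Xt(Y-\mu_{\bs\theta^\ast})$. The optimal predicted score is $(1-\rho)s_0$, where $s_0=\bs u^\top\Xt(m-\mu_{\bs\theta^\ast})$. The corresponding variances are
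\[
\sigma^2_{\rm lab}=\Var(\psi),\qquad
\sigma^2_{\rm opt}=\Var(\psi)-(1-\rho)\Var(s_0).
\]
For a fixed law, $\sigma^2_{\rm opt}$ is the semiparametric efficiency bound in the unrestricted two-sample model \citep{ji,xu}. We call an estimator efficient if it attains this variance.

To estimate $m$ we use the single-index model, normalized so that the prediction has coefficient one:
\begin{equation}\label{eq:model}
m=g(S),\qquad S=V+\bs\beta^\top\X,\qquad \|\bs\beta\|\le B .
\end{equation}
Thus $\bs\beta^\top\X$ corrects the prediction, and the unknown link $g$ recalibrates the result. We take $g$ to be locally Lipschitz with
\begin{equation}\label{eq:growth}
|g(t)|+|g'(t)|\le M_1(1+|t|)^r\quad\text{for almost every }t,
\end{equation}
where $r\ge0$ is an integer.

An augmented GLM can miss this index entirely. If $g(t)=t^2$ and $(V,\X)$ is symmetric about zero, then every slope in the linear regression of $Y$ on $(V,\X)$ is zero.

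\section{Prediction-anchored dimension reduction}

\subsection{Linearizing filters and the spectral gap}

By a filter we mean a smooth, compactly supported function $\varphi:\R\to\R$. For a trial coefficient $\bs b$ and any $\bs x$,
\begin{equation}\label{eq:shift}
\int g(v+\bs\beta^\top\bs x)\,\varphi(v+\bs b^\top\bs x)\,dv
=H_\varphi\{(\bs\beta-\bs b)^\top\bs x\},\qquad
H_\varphi(t)=\int g(s+t)\varphi(s)\,ds .
\end{equation}
If $V$ has a positive conditional density $q(v\mid\bs x)$, the left side is the conditional mean of $Y\varphi(V+\bs b^\top\X)/q(V\mid\X)$ given $\X=\bs x$. If $H_\varphi$ were linear with unit slope, a linear regression of this variable on $\X$ would return $\bs\beta-\bs b$ under any covariate distribution. For $g(t)=t^2$, this happens whenever $\int\varphi=0$ and $\int s\varphi(s)\,ds=1/2$.

Approximate linearity will be enough. We call $\varphi$ an \emph{$\varepsilon$-linearizing filter} if
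\begin{equation}\label{eq:lin}
|H_\varphi'(t)-1|\le\varepsilon(1+|t|)^{r+2}\qquad\text{for all }t\in\R .
\end{equation}
Define the \emph{spectral gap} of the link by
\[
\omega(g)=\inf\{|\nu|:\nu\in\operatorname{supp}\mathcal F(g')\},
\]
with $\omega(g)=\infty$ for constant $g$.

\begin{proposition}\label{prop:filter}
Let $g$ be locally Lipschitz and satisfy \eqref{eq:growth}.
\begin{enumerate}
\item An $\varepsilon$-linearizing filter exists for every $\varepsilon>0$ if and only if $\omega(g)=0$.
\item If $g$ is nonconstant and is monotone on some half-line, then $\omega(g)=0$.
\end{enumerate}
\end{proposition}

Part (i) is a weighted relative of the theorem of \citet{beurling} on translates of bounded functions. Heavy smoothing leaves only low frequencies, so the smoothed link bends slowly relative to its steepest slope. The condition $\omega(g)=0$ ensures that this slope is not zero. Part (ii) is a form of the classical principle that a spectral gap forces oscillation; see \citet{en}. We include a proof for completeness.

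A nonconstant link can therefore have a gap only if it oscillates forever in both directions, as a periodic link does. Nonconstant polynomials, unimodal links and all other nonconstant links with finitely many turning points have no gap. This includes the four mean functions in the simulations of \citet{lu}.

\subsection{Estimation and inference}\label{sec:alg}

The procedure uses a working conditional density $\widetilde q(v\mid\bs x)$, treated as fixed, and the constants $M,M_1,r,B$ and $c(\cdot,\cdot)$ of Assumption~\ref{as:index} below. It does not use $g$. Dividing $V$ by $B$ replaces $\bs\beta$ by $\bs\beta/B$ and $\omega(g)$ by $B\omega(g)$, and leaves $M$ and $r$ unchanged. We therefore describe the procedure for $B=1$.

Fix a real, even Schwartz function $K$ whose Fourier transform is positive on $(-1,1)$ and zero elsewhere. Fix a smooth $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. For a constant bandwidth $h\ge2$, put
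\[
K_h(t)=h^{-1}K(t/h),\qquad w(t)=(1+|t|/h)^{r+1},\qquad
\varphi_{a,R}(s)=K_h(s-a)\,\chi\{(s-a)/R\},
\]
and
\[
\kappa=M_1h^{r+1}\int(1+|y|)^{r+1}\{|K_h'(y)|+\|\chi'\|_\infty|K_h(y)|\}\,dy .
\]
Let $I_R(\bs x)$ be the indicator that $\widetilde q(v\mid\bs x)\ge c(3R+h+1,h^{-2})$ for all $|v|\le3R+h+1$. Divide the training labels into three equal parts, one for each of the first three steps.

\medskip\noindent\emph{Step 1: the filter.}
For integers $R\ge1$ and $|a|\le R$, compute
\[
\widehat D_{a,R}=-\frac{\sum_i I_R(\X_i)\,Y_i\,\varphi_{a,R}'(V_i)/\widetilde q(V_i\mid\X_i)}{\sum_i I_R(\X_i)},
\qquad
\widehat\Gamma_R=\max_{|a|\le R}\frac{|\widehat D_{a,R}|}{w(a)} .
\]
Stop at the first $R\le\log n_0$ with $\widehat\Gamma_R\ge h\kappa/R$, and set $\widehat\varphi=\varphi_{a,R}/\widehat D_{a,R}$ for a maximizing $a$. If there is no such $R$, set $\widehat{\bs\beta}=\bs0$ and go to Step 3.

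\medskip\noindent\emph{Step 2: the index.}
Let $\ell=\lfloor(n_0/3)^{1/2}\rfloor$, $\delta=1/\ell$ and $W_\delta(t)=1\{|t|\le\delta\}/(2\delta)$. Write $S_i(\bs b)=V_i+\bs b^\top\X_i$ and $I_i(\bs b)=I_R(\X_i)1\{|\bs b^\top\X_i|\le h\}$. For two observations, define
\begin{equation}\label{eq:pair}
\bs\Psi_{12}(\bs b)=
\frac{I_1(\bs b)I_2(\bs b)\,\widehat\varphi\{S_1(\bs b)\}\,W_\delta\{S_1(\bs b)-S_2(\bs b)\}}
{2\,\widetilde q(V_1\mid\X_1)\,\widetilde q(V_2\mid\X_2)}\,
(Y_1-Y_2)(\X_1-\X_2).
\end{equation}
Form $\ell$ disjoint batches of size $\ell$, and let $\bs\Psi^{(j)}$ be the average of \eqref{eq:pair} over ordered pairs of distinct observations in batch $j$. With $\bs b_0=\bs0$ and $\Pi$ the projection onto the unit ball, run the stochastic approximation \citep{rm}
\begin{equation}\label{eq:sa}
\bs b_j=\Pi\Bigl\{\bs b_{j-1}+\frac{8M}{j+1}\bs\Psi^{(j)}(\bs b_{j-1})\Bigr\},
\qquad \widehat{\bs\beta}=\bs b_\ell .
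\end{equation}
The filter makes the mean of \eqref{eq:pair} point towards $\bs\beta$ from anywhere in the ball. Matching on the index makes that mean $O(\delta)$ at $\bs b=\bs\beta$, even when $\widetilde q$ is wrong.

\medskip\noindent\emph{Step 3: the link.}
Cover $[-n_0^{1/8},n_0^{1/8}]$ by $O(n_0^{1/4})$ disjoint intervals of length $n_0^{-1/8}$. Let $\widehat m(V,\X)$ be the average outcome among the training units whose estimated index lies in the same interval as $\widehat S=V+\widehat{\bs\beta}^\top\X$. Set $\widehat m=0$ on empty intervals and outside the cover.

\medskip\noindent\emph{Step 4: inference.}
Let $\widetilde{\bs\theta}$ and $\widetilde{\bs u}$ be pilot estimators of $\bs\theta^\ast$ and $\bs u$ from the training sample, and put
\[
\widetilde\psi=\widetilde{\bs u}^\top\Xt(Y-\mu_{\widetilde{\bs\theta}}),\qquad
\widetilde s=\widetilde{\bs u}^\top\Xt(\widehat m-\mu_{\widetilde{\bs\theta}}).
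\]
Following the power tuning of \citet{ppipp}, let $\widehat\lambda$ minimize
\[
\widehat v(\lambda)=\Var_n(\widetilde\psi-\lambda\widetilde s)+(n/N)\lambda^2\Var_N(\widetilde s)
\]
over $[0,1]$, where $\Var_n$ and $\Var_N$ are sample variances. The estimator and its variance estimate are
\[
\widehat\vartheta=\bs c^\top\widetilde{\bs\theta}+\mathbb E_n\widetilde\psi
+\widehat\lambda(\mathbb E_N-\mathbb E_n)\widetilde s,\qquad
\widehat\sigma^2=\widehat v(\widehat\lambda).
\]
The Wald interval is $\widehat\vartheta\pm z_{1-\alpha/2}\widehat\sigma/\sqrt n$, with $z_{1-\alpha/2}$ the usual normal quantile.

\section{Theoretical properties}

\subsection{Convergence rate of the index}

\begin{assumption}\label{as:index}
The link $g$ and the constants $M\ge1$, $M_1$, $r$, $B$ and $c(\cdot,\cdot)$ do not depend on $n$, and the following conditions hold.
\begin{enumerate}
\item Model \eqref{eq:model} holds with a locally Lipschitz link satisfying \eqref{eq:growth}, and $\E(Y^2\mid V,\X)\le M_1^2(1+|S|)^{2r}$.
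\item The smallest eigenvalue of $\Cov(\X)$ is at least $1/M$, and $\E|\bs a^\top\X|^{2r+4}\le M$ for all unit vectors $\bs a$.
\item Given $\X$, the variable $V$ has a density $q(v\mid\X)\le M_1$, and $\E V^2\le M_1$.
\item The working density is continuous in $v$. For all $L,\varepsilon>0$ there is $c(L,\varepsilon)>0$ such that, for all large $n$,
\[
\PP\Bigl\{\inf_{|v|\le L}\widetilde q(v\mid\X)<c(L,\varepsilon)\Bigr\}\le\varepsilon .
\]
\end{enumerate}
\end{assumption}

Condition (ii) is the only restriction on the marginal law of the covariates, which may be discrete, skewed and dependent. Condition (iv) is a large-support condition. Its constants are lower quantiles of a known function of $\X$ and involve no labels. We measure the error of the working density by
\[
\eta^2=\E\Bigl[\Bigl\{\int|\widetilde q(v\mid\X)-q(v\mid\X)|\,dv\Bigr\}^2\Bigr].
\]

\begin{theorem}\label{thm:index}
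There is a bandwidth $h$, depending only on $M$ and $r$, with the following property. Suppose that Assumptions~\ref{as:sampling} and~\ref{as:index} hold and that $B\omega(g)<1/h$. Then there is $\eta_0>0$, depending on $g$ and the constants of Assumption~\ref{as:index} but not on $n$ or $p$, such that
\[
\|\widehat{\bs\beta}-\bs\beta\|=\Op\{(p/n_0)^{1/2}\}
\]
whenever $\eta\le\eta_0$ for all large $n$. Computing $\widehat{\bs\beta}$ takes $O(n_0p+n_0^{3/2})$ arithmetic operations and evaluations of the functions in Section~\ref{sec:alg}.
\end{theorem}

When $\omega(g)=0$, the theorem applies for every $B$. The rate cannot be improved for $p\le n_0$, because it is already the minimax rate for the identity link with Gaussian covariates and errors. The shape of the link affects the constant and the tolerance $\eta_0$, but not the power of $p$. No correlation between $Y$ and $S$ is required.

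\begin{remark}
The error $\eta$ does not enter the rate, so a consistent estimate of $q$ is accurate enough however slowly it converges. Two common structures reduce its construction to univariate density estimation. If $V=\bs\gamma^\top\X+U$ with $U$ independent of $\X$, one can smooth the residuals of an unlabelled regression. This is the form of the modality mismatch and distributional shift example of \citet{lu}, here without Gaussian $\X$. Alternatively, suppose that $f=f(\X,\bs W)$ is a black box that can be queried, with auxiliary inputs $\bs W$ independent of $\X$. Then pairing any $\bs x$ with the unlabelled values of $\bs W$ gives a sample from $q(\cdot\mid\bs x)$.
\end{remark}

\subsection{Inference validity and efficiency}

\begin{assumption}\label{as:glm}
\leavevmode
\begin{enumerate}
\item The functions $A''$ and $A'''$ are bounded and $\bs J$ is nonsingular. The quantities $\|\bs\theta^\ast\|$, $\|\bs u\|$, $1/\sigma^2_{\rm opt}$, $\E Y^8$ and $\sup_{\|\bs a\|=1}\E(\bs a^\top\Xt)^8$ are bounded in $n$.
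\item The pilot errors $d_\theta=\|\widetilde{\bs\theta}-\bs\theta^\ast\|$ and $d_u=\|\widetilde{\bs u}-\bs u\|$ satisfy
\[
d_\theta+d_u=\op(1),\qquad d_\theta(d_u+\|A'''\|_\infty d_\theta)=\op(n^{-1/2}).
\]
\end{enumerate}
\end{assumption}

Condition (i) covers linear and logistic working models. Condition (ii) is the usual requirement for a one-step estimator and is unrelated to the index. Pilots with error $\Op\{(p/n_0)^{1/2}\}$ satisfy it, for a suitable $n_0=o(n)$, when $p=o(n^{1/2})$.

For linear regression the whole range $p=o(n)$ is available. Suppose that the eigenvalues of $\bs J$ are bounded below, and let $\widetilde{\bs J}$ be the average of $\Xt\Xt^\top$ over $np^2$ unlabelled training units. Take $\widetilde{\bs u}=\widetilde{\bs J}^{-1}\bs c$, and let $\widetilde{\bs\theta}$ be $\widetilde{\bs J}^{-1}$ times the training average of $\Xt Y$. Chebyshev's inequality gives $d_u=\Op(n^{-1/2})$ and $d_\theta=\op(1)$ when $p=o(n_0)$. Since $A'''=0$, condition (ii) follows.

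\begin{theorem}\label{thm:ppi}
Suppose that Assumptions~\ref{as:sampling} and~\ref{as:glm} hold.
\begin{enumerate}
\item Whether or not Assumption~\ref{as:index} holds,
\[
\sqrt n(\widehat\vartheta-\vartheta)/\widehat\sigma\rightsquigarrow\mathcal N(0,1),
\qquad \widehat\sigma^2\le\sigma^2_{\rm lab}+\op(1).
\]
\item If the conditions of Theorem~\ref{thm:index} also hold, including $\eta\le\eta_0$, and $p=o(n_0)$, then $\widehat\sigma^2=\sigma^2_{\rm opt}+\op(1)$.
\end{enumerate}
\end{theorem}

A wrong index model or a poor working density can thus reduce the gain from the predictions, but does not affect the limiting coverage.

\subsection{Case of a positive spectral gap}

We now show that the restriction on $B\omega(g)$ is not specific to our algorithm. A statistical query algorithm with tolerance $t$ \citep{kearns} adaptively chooses functions of $(Y,V,\X)$ with values in $[-1,1]$. For each, it receives a number within $t$ of the expectation. We also give the algorithm the link and the exact law of $(V,\X)$, which amounts to unlimited unlabelled data.

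Let $q_0$ be the density proportional to $K^2$, rescaled to have unit variance. It is a symmetric Schwartz function whose Fourier transform vanishes outside $[-a_0,a_0]$, for a numerical constant $a_0$.

\begin{theorem}\label{thm:hard}
Let $g:\R\to[0,1]$ be Lipschitz and nonconstant, and let $1\le k<p$ be an integer with $B\omega(g)>a_0\sqrt k$. Let $V\sim\mathcal N(0,1)$ be independent of $\X$, whose coordinates are independent with density $q_0$. Choose a $k$-subset $\mathcal A$ of the coordinates uniformly at random, put $\bs\beta=Bk^{-1/2}\bs1_{\mathcal A}$, and let $Y$ be Bernoulli with conditional mean $g(V+\bs\beta^\top\X)$.
\begin{enumerate}
\item For each $\mathcal A$, Assumption~\ref{as:index} holds with $r=0$, a numerical constant $M$ and $\widetilde q=q$. Moreover, $\Var(m)$ is positive and does not depend on $p$.
\item For any algorithm that makes at most $Q$ queries of tolerance $t$ and returns a function $F(V,\X)$ of unit variance, there are valid answers for which
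\[
\PP\bigl\{|\Cov(Y,F)|>t\bigr\}\le\frac{4Q+1}{t^2\binom{p-1}{k}} .
\]
The probability is over $\mathcal A$ and the randomness of the algorithm.
\end{enumerate}
\end{theorem}

If $|\Cov(Y,F)|\le t$, no multiple of $F$, used as a predicted score for $\E Y$, lowers the asymptotic variance by more than $t^2$. The optimal score lowers it by $(1-\rho)\Var(m)$. When $Q$ and $1/t$ are at most $p^\gamma$, the bound in (ii) tends to zero for fixed $k>3\gamma$. If $\omega(g)>0$, such a $k$ is allowed once $B$ is a large enough constant.

Theorems~\ref{thm:index} and~\ref{thm:hard} therefore divide the bounded, nonconstant Lipschitz links into two classes. Without a gap, a number of labels linear in $p$ suffices for every $B$. With a gap, no polynomial of fixed degree bounds the statistical query cost for every $B$. The lower bound uses the orthogonality method of \citet{blum} and applies only to statistical query algorithms. For cryptographic hardness of periodic links under Gaussian covariates, see \citet{szb}.

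\begin{remark}
The large-support condition cannot simply be dropped. Let $g(t)=\{1+\cos(\pi t)\}/2$ on $[-1,k+1]$, extended continuously by constants, so that $\omega(g)=0$. Let $\X$ be uniform on $\{0,1\}^{p-1}$, let $\bs\beta=\bs1_{\mathcal A}$, and let $V$ be uniform on $[-1,1]$ independently of $\X$. The functions $m-1/2=\cos(\pi V)(-1)^{\bs\beta^\top\X}/2$ have mean zero and are orthogonal for different $\mathcal A$. The bound of Theorem~\ref{thm:hard}(ii) then holds with the same proof. If $V$ is Gaussian instead, Theorem~\ref{thm:index} applies to the same link and covariates.
\end{remark}

\section*{Declaration of the use of generative AI}

This manuscript, including its proofs, was written by an AI system.

\clearpage
\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\setcounter{equation}{0}
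\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{supp.\arabic{equation}}

Sections~\ref{s:prop}--\ref{s:hard} prove the results in the order in which they were stated. Technical lemmas are stated where they are needed and proved in Section~\ref{s:lemmas}.

Constants written $C$ depend only on $M$ and $r$; in particular, they do not depend on $h$ or $g$. Constants written $C_*$ may also depend on $h$, $g$ and the other constants of Assumption~\ref{as:index}. Neither kind depends on $n$ or $p$. Except in Section~\ref{s:hard}, we rescale so that $B=1$.

\section{Proof of Proposition~\ref{prop:filter}}\label{s:prop}

Write $G=g*K_h$, $H_{a,R}=H_{\varphi_{a,R}}$, and
\[
\Gamma=\sup_{a\in\R}\frac{|G'(a)|}{w(a)},\qquad
\Gamma_R=\max_{a\in\mathbb Z,\,|a|\le R}\frac{|G'(a)|}{w(a)} .
\]

\begin{lemma}\label{lem:bern}
Let $g$ be locally Lipschitz and satisfy \eqref{eq:growth}, let $h\ge2$, and suppose that $\omega(g)<1/h$. Then $0<\Gamma<\infty$. For all real $a,t$ and all integers $R\ge1$,
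\begin{align}
|H_{a,R}'(t)-G'(a)|&\le Cw(a)(\Gamma/h+\kappa/R)(1+|t|)^{r+2},\label{eq:flat}\\
\Gamma&\le\Gamma_R+C(\Gamma/h+\kappa/R),\label{eq:grid}
\end{align}
where $C$ depends only on $r$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
(i) Suppose that $\omega(g)=0$, and take any $h\ge2$. Choose $a$ with $|G'(a)|\ge\Gamma w(a)/2$, and $R$ with $\kappa/R\le\Gamma/h$. By \eqref{eq:flat}, the filter $\varphi_{a,R}/G'(a)$ is $(4C/h)$-linearizing. Letting $h$ grow gives every $\varepsilon>0$.

Suppose instead that $\omega(g)>0$. Let $q_1$ be a rescaling of the density $q_0$ whose Fourier transform is supported inside $(-\omega(g),\omega(g))$. Then $g'*q_1=0$. Since $q_1$ is symmetric, every filter satisfies
\[
\int H_\varphi'(t)q_1(t)\,dt=\int\varphi(s)(g'*q_1)(s)\,ds=0 .
\]
Hence \eqref{eq:lin} forces $1\le\varepsilon\int(1+|t|)^{r+2}q_1(t)\,dt$, which fails for small $\varepsilon$.

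(ii) Translation, reflection and change of sign preserve $\omega(g)$. We may therefore assume that $g'\ge0$ almost everywhere on $[0,\infty)$. Suppose that $\omega(g)>0$; we show that $g'=0$.

With $q_1$ as above, put $F=g'q_1$. This function is bounded and integrable, and is nonnegative on $[0,\infty)$. Its Fourier transform is a multiple of $\mathcal F(g')*\mathcal Fq_1$, so it vanishes on $[-a,a]$ for some $a>0$. For large $s$, let $k$ be the largest even integer not exceeding $as/e$, and define
\[
P(t)=\Bigl[\frac{\sin\{a(t-s)/k\}}{a(t-s)/k}\Bigr]^k .
\]
Then $P\ge0$ and $\mathcal FP$ is supported in $[-a,a]$, so $\int FP=0$ by Parseval's identity. For large $s$ we have $P\ge1/2$ on $[s,s+1]$, while $P\le\{k/(as)\}^k\le e^{-k}$ on $(-\infty,0]$. Therefore
\[
\frac12\int_s^{s+1}F\le\int_0^\infty FP=-\int_{-\infty}^0FP\le e^{2-as/e}\int|F| .
\]
It follows that $z\mapsto\int F(t)e^{-izt}\,dt$ is continuous on the strip $0\le\operatorname{Im}z<a/e$ and analytic in its interior. It vanishes on $[-a,a]$, so it vanishes identically by Schwarz reflection. Thus $F=0$ almost everywhere. Since $q_1$ is analytic and has only isolated zeros, $g'=0$ almost everywhere.
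\end{proof}

\section{Proof of Theorem~\ref{thm:index}}

\begin{lemma}\label{lem:select}
Suppose that Assumptions~\ref{as:sampling} and~\ref{as:index} hold, that $h$ exceeds a constant depending only on $M$ and $r$, and that $\omega(g)<1/h$. There are $\eta_1>0$ and $R_0<\infty$, not depending on $n$ or $p$, such that the following holds with probability tending to one if $\eta\le\eta_1$. Step 1 stops at some $R\le R_0$, the filter $\widehat\varphi$ is supported in $[-3R,3R]$ and is $(C/h)$-linearizing, and $\|\widehat\varphi\|_\infty\le C_*$.
\end{lemma}

\begin{lemma}\label{lem:score}
Suppose that Assumptions~\ref{as:sampling} and~\ref{as:index} hold and that $h$ exceeds a constant depending only on $M$ and $r$. Fix $R$ and $\widehat\varphi$ with the properties in Lemma~\ref{lem:select}. There is $\eta_2>0$, not depending on $n$, $p$ or this choice, such that the following holds for large $n$ if $\eta\le\eta_2$. For every $\bs b$ in the unit ball, with $\bs z=\bs\beta-\bs b$,
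\begin{align}
\bs z^\top\E\bs\Psi^{(j)}(\bs b)&\ge\|\bs z\|^2/(4M)-C_*\delta^2,\label{eq:drift}\\
\E\|\bs\Psi^{(j)}(\bs b)\|^2&\le C_*(\|\bs z\|^2+p/\ell).\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Fix $h$ large enough for both lemmas, and let $\eta_0=\min(\eta_1,\eta_2)$. Condition on the first part of the training sample, on the event of Lemma~\ref{lem:select}. Put $\varepsilon_j=\E\|\bs b_j-\bs\beta\|^2$, so that $\varepsilon_j\le4$.

The projection in \eqref{eq:sa} does not increase the distance to $\bs\beta$, and batch $j$ is independent of $\bs b_{j-1}$. Expanding the square and applying Lemma~\ref{lem:score} gives
\[
\varepsilon_j\le\Bigl\{1-\frac4{j+1}+\frac{C_*}{(j+1)^2}\Bigr\}\varepsilon_{j-1}
+\frac{C_*\delta^2}{j+1}+\frac{C_*p}{\ell(j+1)^2}.
\]
For $j$ larger than a constant $j_0$, the factor in braces is at most $(j-1)/(j+1)$. For such $j$,
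\[
j(j+1)\varepsilon_j\le(j-1)j\,\varepsilon_{j-1}+C_*j\delta^2+C_*p/\ell .
\]
Summing over $j_0<j\le\ell$ and using $\delta=1/\ell$ yields
\[
\ell(\ell+1)\varepsilon_\ell\le4j_0(j_0+1)+C_*+C_*p .
\]
Hence $\varepsilon_\ell\le C_*p/n_0$, and Markov's inequality gives the rate.

Step 1 takes $O(n_0\log^2n_0)$ operations. A batch in Step 2 requires $\ell$ inner products, $O(\ell^2)$ scalar weights and one linear combination of $\ell$ covariate vectors. Over $\ell$ batches, this is $O(n_0p+n_0^{3/2})$ operations.
\end{proof}

\section{Proof of Theorem~\ref{thm:ppi}}

Write $\E^\circ$ and $\Var^\circ$ for moments over a new observation, conditional on the training sample.

\begin{lemma}\label{lem:link}
Under Assumptions~\ref{as:sampling} and~\ref{as:glm}, $\E^\circ\widehat m^8=\Op(1)$. Under the further conditions of Theorem~\ref{thm:ppi}(ii), $\E^\circ(\widehat m-m)^4=\op(1)$.
\end{lemma}

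\begin{proof}[Proof of Theorem~\ref{thm:ppi}]
\emph{Step 1: bias.}
We have $\bs c=\bs J\bs u$ and $\E\{\Xt(Y-\mu_{\bs\theta^\ast})\}=\bs0$. Taylor's theorem and H\"older's inequality give
\[
\bs c^\top\widetilde{\bs\theta}+\E^\circ\widetilde\psi-\vartheta
=(\bs u-\widetilde{\bs u})^\top\bs J(\widetilde{\bs\theta}-\bs\theta^\ast)
+\Op(\|A'''\|_\infty d_\theta^2)=\op(n^{-1/2}),
\]
because the operator norm of $\bs J$ is bounded.

\smallskip\noindent\emph{Step 2: variance.}
Put $\widetilde s_0=\widetilde{\bs u}^\top\Xt(m-\mu_{\widetilde{\bs\theta}})=\E^\circ(\widetilde\psi\mid V,\X)$. Since $A'$ is Lipschitz, Assumption~\ref{as:glm} and Lemma~\ref{lem:link} imply
\begin{equation}\label{eq:mom}
\E^\circ(\widetilde\psi^4+\widetilde s^{\,4})=\Op(1),\qquad
\E^\circ(\widetilde\psi-\psi)^2+\E^\circ(\widetilde s_0-s_0)^2=\op(1).
\end{equation}
Let $v(\lambda)=\Var^\circ(\widetilde\psi-\lambda\widetilde s)+(n/N)\lambda^2\Var^\circ(\widetilde s)$. Completing the square, with $1+n/N=(1-\rho)^{-1}$, gives
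\begin{align}
v(\lambda)&=\Var^\circ(\widetilde\psi)-(1-\rho)\Var^\circ(\widetilde s_0)
+(1-\rho)^{-1}\Var^\circ\{\lambda\widetilde s-(1-\rho)\widetilde s_0\}\notag\\
&=\sigma^2_{\rm opt}+\op(1)+(1-\rho)^{-1}\Var^\circ\{\lambda\widetilde s-(1-\rho)\widetilde s_0\}.\label{eq:square}
\end{align}
Let $\lambda^\circ$ minimize $v$ over $[0,1]$. Then
\begin{equation}\label{eq:between}
\sigma^2_{\rm opt}+\op(1)\le v(\lambda^\circ)\le v(0)=\sigma^2_{\rm lab}+\op(1).
\end{equation}

\smallskip\noindent\emph{Step 3: tuning.}
By \eqref{eq:mom} and Chebyshev's inequality, $\sup_{[0,1]}|\widehat v-v|=\op(1)$. Hence $\widehat\sigma^2=v(\lambda^\circ)+\op(1)$. The function $v$ is a quadratic with leading coefficient at least $\Var^\circ(\widetilde s)$, so optimality of $\lambda^\circ$ gives
\[
(\widehat\lambda-\lambda^\circ)^2\Var^\circ(\widetilde s)\le v(\widehat\lambda)-v(\lambda^\circ)=\op(1).
\]
The conditional second moment of $\sqrt n(\mathbb E_N-\mathbb E_n)\widetilde s$ is $(1+n/N)\Var^\circ(\widetilde s)$. Therefore $(\widehat\lambda-\lambda^\circ)\sqrt n(\mathbb E_N-\mathbb E_n)\widetilde s=\op(1)$.

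\smallskip\noindent\emph{Step 4: conclusion.}
Steps 1 and 3 give
\[
\sqrt n(\widehat\vartheta-\vartheta)
=\sqrt n(\mathbb E_n-\E^\circ)(\widetilde\psi-\lambda^\circ\widetilde s)
+\sqrt n\,\lambda^\circ(\mathbb E_N-\E^\circ)\widetilde s+\op(1).
\]
Given the training sample, the leading part is a sum of independent centred terms with total variance $v(\lambda^\circ)$. By \eqref{eq:between}, this variance is bounded away from zero with probability tending to one. By \eqref{eq:mom}, the third absolute moments of the terms sum to $\Op(n^{-1/2})$. The Berry--Esseen theorem, Slutsky's lemma and \eqref{eq:between} prove (i).

For (ii), take $\lambda=1-\rho$ in \eqref{eq:square}. The last term there is at most
\[
\{\E^\circ(\widetilde{\bs u}^\top\Xt)^4\}^{1/2}\{\E^\circ(\widehat m-m)^4\}^{1/2}=\op(1)
\]
by Lemma~\ref{lem:link}. Thus $v(\lambda^\circ)=\sigma^2_{\rm opt}+\op(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{s:hard}

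\begin{proof}
(i) We have $\Cov(\X)=\bs I$ and $\E(\bs a^\top\X)^4\le3+\E X_1^4$ for unit $\bs a$. The other parts of Assumption~\ref{as:index} hold because $g$ is bounded and Lipschitz and $q$ is the standard normal density. The index $S$ has a positive density that does not depend on $p$ or $\mathcal A$. Since $g$ is nonconstant, $\Var(m)$ is a positive constant.

(ii) Let $q_1$ be the density of $Bk^{-1/2}X_1$. Its Fourier transform is supported in $[-a_0\sqrt k/B,a_0\sqrt k/B]$, which lies inside the spectral gap. Thus $(g*q_1)'=0$, and there is a constant $\bar g\in[0,1]$ such that
\begin{equation}\label{eq:kill}
\E g(s+Bk^{-1/2}X_1)=\bar g\qquad\text{for every }s .
\end{equation}
Let $m_{\mathcal A}$ be the conditional mean corresponding to $\mathcal A$. By \eqref{eq:kill}, $\E m_{\mathcal A}=\bar g$. If $\mathcal A\ne\mathcal B$, integrating first over a coordinate in $\mathcal A\setminus\mathcal B$ shows that $\E\{(m_{\mathcal A}-\bar g)(m_{\mathcal B}-\bar g)\}=0$. These orthogonal functions have norm at most one. Bessel's inequality therefore gives, for square-integrable $Z(V,\X)$,
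\begin{equation}\label{eq:bessel}
\#\bigl\{\mathcal A:|\E\{(m_{\mathcal A}-\bar g)Z\}|>t\bigr\}\le\E Z^2/t^2 .
\end{equation}

Let $\E_0$ refer to the law under which $Y$ is Bernoulli with mean $\bar g$, independently of $(V,\X)$. Answer a query $\phi$ by $\E_0\phi$ if this is within $t$ of its true expectation $\E_{\mathcal A}\phi$, and by $\E_{\mathcal A}\phi$ otherwise.

Fix the randomness of the algorithm and run it with the answers $\E_0\phi$. This determines at most $Q$ queries and an output $F$, none of which depends on $\mathcal A$. For each query,
\[
\E_{\mathcal A}\phi-\E_0\phi=\E[(m_{\mathcal A}-\bar g)\{\phi(1,V,\X)-\phi(0,V,\X)\}].
\]
By \eqref{eq:bessel}, this exceeds $t$ in absolute value for at most $4/t^2$ sets. Applying \eqref{eq:bessel} to $F-\E F$ shows that $|\Cov(Y,F)|>t$ for at most $1/t^2$ sets. For all other sets, the actual run coincides with this one and $|\Cov(Y,F)|\le t$. Averaging over $\mathcal A$ and the randomness completes the proof.
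\end{proof}

\section{Proofs of the technical lemmas}\label{s:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
The Fourier transform of $G'$ is $\mathcal F(g')\,\mathcal FK_h$. The second factor has no zeros in $(-1/h,1/h)$, and this interval meets the support of the first. Hence $G'$ is not identically zero and $\Gamma>0$.

We use the inequalities $1+|a+y|\le(1+|a|)(1+|y|)$ and $(1+|a|)^{r+1}\le h^{r+1}w(a)$. Since $G'=g*K_h'$, they and \eqref{eq:growth} give
\begin{equation}\label{eq:tail}
|G'(a)|\le\kappa\,w(a)/(1+|a|).
\end{equation}
In particular, $\Gamma<\infty$.

Next we prove a weighted Bernstein inequality. Fix a Schwartz function $L$ with $\mathcal FL=1$ on $[-1,1]$, and put $L_h(t)=h^{-1}L(t/h)$. Then $K_h*L_h=K_h$, so $G''=G'*L_h'$. Since $w(s-y)\le w(s)w(y)$,
\begin{equation}\label{eq:bernstein}
|G''(s)|\le\Gamma w(s)\int w(y)|L_h'(y)|\,dy
=\frac{\Gamma w(s)}h\int(1+|y|)^{r+1}|L'(y)|\,dy=\frac{C\Gamma w(s)}h .
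\end{equation}
Integrating from $a$ to $a+t$ gives
\begin{equation}\label{eq:slow}
|G'(a+t)-G'(a)|\le C\Gamma h^{-1}w(a)(1+|t|)^{r+2}.
\end{equation}

Let $T_R(y)=K_h(y)\{1-\chi(y/R)\}$. Since $K$ is even,
\[
G(a+t)-H_{a,R}(t)=\int g(a+t+y)T_R(y)\,dy .
\]
The function $T_R$ vanishes on $[-R,R]$, so
\[
|T_R'(y)|\le R^{-1}(1+|y|)\{|K_h'(y)|+\|\chi'\|_\infty|K_h(y)|\}.
\]
Differentiating in $t$ and integrating by parts yields
\[
|G'(a+t)-H_{a,R}'(t)|\le(\kappa/R)\,w(a)(1+|t|)^r .
\]
Together with \eqref{eq:slow}, this proves \eqref{eq:flat}.

Finally, if $|s|>R$, then $|G'(s)|/w(s)\le\kappa/R$ by \eqref{eq:tail}. If $|s|\le R$, round $s$ towards zero to an integer $a$. The weight is at most $w(s)$ between $a$ and $s$, so \eqref{eq:bernstein} gives $|G'(s)|/w(s)\le\Gamma_R+C\Gamma/h$. This proves \eqref{eq:grid}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $R_0$ be an integer with $3h\kappa/R_0\le\Gamma$. Write
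\[
T=\bs\beta^\top\X,\qquad
\zeta(\bs x)=\int|\widetilde q(v\mid\bs x)-q(v\mid\bs x)|\,dv,\qquad
D_{a,R}=\E\{H_{a,R}'(T)\mid I_R(\X)=1\}.
\]
For large $n$, we have $R_0\le\log n_0$, and $\PP\{I_R(\X)=1\}\ge1-h^{-2}\ge3/4$ for all $R\le R_0$.

Let $|a|\le R\le R_0$. The filter $\varphi_{a,R}$ is supported in $[-3R,3R]$, where $\widetilde q$ is bounded below when $I_R(\X)=1$. On that event,
\[
\E\Bigl\{-\frac{Y\varphi_{a,R}'(V)}{\widetilde q(V\mid\X)}\Bigm|\X\Bigr\}
=-\int g(v+T)\varphi_{a,R}'(v)\frac{q(v\mid\X)}{\widetilde q(v\mid\X)}\,dv .
\]
This differs from $H_{a,R}'(T)=-\int g(v+T)\varphi_{a,R}'(v)\,dv$ by at most $C_*(1+|T|)^r\zeta(\X)$. The summands of $\widehat D_{a,R}$ have second moments at most $C_*$. The Chebyshev and Cauchy--Schwarz inequalities give
\[
|\widehat D_{a,R}-D_{a,R}|\le C_*\eta+\op(1).
\]
Choose $\eta_1$ with $C_*\eta_1\le\kappa/(2R_0)$. With probability tending to one, $|\widehat D_{a,R}-D_{a,R}|\le\kappa/R$ for each of the finitely many pairs $(a,R)$. We work on this event.

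Since $\E\{(1+|T|)^{r+2}\mid I_R(\X)=1\}\le C$ and $w\ge1$, inequality \eqref{eq:flat} gives
\begin{equation}\label{eq:Dhat}
|\widehat D_{a,R}-G'(a)|\le Cw(a)(\Gamma/h+\kappa/R).
\end{equation}
With \eqref{eq:grid}, this implies $\Gamma\le\widehat\Gamma_R+C(\Gamma/h+\kappa/R)$. If $h\ge2C$, then
\begin{equation}\label{eq:Gam}
\Gamma\le2\widehat\Gamma_R+h\kappa/R\qquad(R\le R_0).
\end{equation}
At $R=R_0$ this gives $\widehat\Gamma_{R_0}\ge h\kappa/R_0$, so the search stops by $R_0$.

At the selected pair $(a,R)$, the stopping rule and \eqref{eq:Gam} give
\[
\kappa/R\le\widehat\Gamma_R/h,\qquad \Gamma\le3\widehat\Gamma_R,\qquad
w(a)\widehat\Gamma_R=|\widehat D_{a,R}| .
\]
Combining \eqref{eq:flat} and \eqref{eq:Dhat}, we obtain
\[
|H_{a,R}'(t)-\widehat D_{a,R}|\le Ch^{-1}|\widehat D_{a,R}|(1+|t|)^{r+2}.
\]
Thus $\widehat\varphi$ is $(C/h)$-linearizing. Finally, $|\widehat D_{a,R}|\ge h\kappa/R_0$ implies $\|\widehat\varphi\|_\infty\le C_*$.
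\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
For two independent observations, abbreviate $I_i=I_i(\bs b)$ and $S_i=S_i(\bs b)$, and write
\[
\Delta_i=\bs z^\top\X_i,\qquad \Lambda=1+|\Delta_1|+|\Delta_2|,\qquad \zeta_i=\zeta(\X_i)\le2 .
\]
The true index of observation $i$ is $S_i+\Delta_i$. Since $\|\bs z\|\le2$, Assumption~\ref{as:index}(ii) and H\"older's inequality give
\begin{equation}\label{eq:holder}
\E(|\Delta_1-\Delta_2|^j\Lambda^k)\le C\|\bs z\|^j\qquad(j+k\le2r+4).
\end{equation}

\smallskip\noindent\emph{Step 1: the conditional mean.}
Let $\gamma_i(s)$ be the ratio $q(v\mid\X_i)/\widetilde q(v\mid\X_i)$ at $v=s-\bs b^\top\X_i$. If $I_i=1$ and $|s|\le3R+1$, then $|v|\le3R+h+1$. Hence, when $I_i=1$,
\begin{equation}\label{eq:ratio}
\sup_{|s|\le3R+1}\gamma_i(s)\le C_*,\qquad
\int_{|s|\le3R+1}|\gamma_i(s)-1|\,ds\le C_*\zeta_i .
\end{equation}
We have $\E(\bs\Psi_{12}\mid\X_1,\X_2)=I_1I_2(\X_1-\X_2)\mathcal I/2$, where
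\[
\mathcal I=\iint\{g(s_1+\Delta_1)-g(s_2+\Delta_2)\}\,
\widehat\varphi(s_1)W_\delta(s_1-s_2)\gamma_1(s_1)\gamma_2(s_2)\,ds_1\,ds_2 .
\]
The integrand vanishes unless $|s_1|,|s_2|\le3R+1$.

On $\{I_1I_2=1\}$ we make two replacements. First, replace $g(s_2+\Delta_2)$ by $g(s_1+\Delta_2)$. By \eqref{eq:growth} and \eqref{eq:ratio}, this changes the integral by at most $C_*\delta\Lambda^r$. Second, replace $\gamma_1\gamma_2$ by one. We have
\[
|g(s_1+\Delta_1)-g(s_1+\Delta_2)|\le C_*|\Delta_1-\Delta_2|\Lambda^r,\qquad
|\gamma_1\gamma_2-1|\le\gamma_1|\gamma_2-1|+|\gamma_1-1| .
\]
Since $W_\delta$ integrates to one, the second change is at most $C_*|\Delta_1-\Delta_2|\Lambda^r(\zeta_1+\zeta_2)$.

The remaining integral is $H_{\widehat\varphi}(\Delta_1)-H_{\widehat\varphi}(\Delta_2)$. By the mean value theorem and \eqref{eq:lin},
\begin{equation}\label{eq:I}
|\mathcal I-(\Delta_1-\Delta_2)|\le
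|\Delta_1-\Delta_2|\{Ch^{-1}\Lambda^{r+2}+C_*\Lambda^r(\zeta_1+\zeta_2)\}+C_*\delta\Lambda^r .
\end{equation}

\smallskip\noindent\emph{Step 2: the drift.}
By Assumption~\ref{as:index}(ii), $\E(\Delta_1-\Delta_2)^2/2\ge\|\bs z\|^2/M$. Assumption~\ref{as:index}(iv) and Markov's inequality give $\PP(I_1I_2=0)\le C/h^2$. By the Cauchy--Schwarz inequality and \eqref{eq:holder},
\[
\E\{(1-I_1I_2)(\Delta_1-\Delta_2)^2\}\le C\|\bs z\|^2/h,\qquad
\E\{(\Delta_1-\Delta_2)^2\Lambda^r\zeta_i\}\le C\eta\|\bs z\|^2 .
\]
Combining these bounds with \eqref{eq:I} and \eqref{eq:holder} gives
\[
\bs z^\top\E\bs\Psi_{12}\ge(M^{-1}-Ch^{-1}-C_*\eta)\|\bs z\|^2-C_*\delta\|\bs z\| .
\]
Take $h\ge4MC$, and then $\eta_2=1/(4MC_*)$. Since $C_*\delta\|\bs z\|\le\|\bs z\|^2/(4M)+MC_*^2\delta^2$, we obtain \eqref{eq:drift}.

Inequality \eqref{eq:I} also gives $|\mathcal I|\le C_*(|\Delta_1-\Delta_2|\Lambda^{r+2}+\delta\Lambda^r)$. Applying H\"older's inequality to $\bs a^\top\E\bs\Psi_{12}$ for each unit vector $\bs a$ shows that
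\begin{equation}\label{eq:meanbound}
\|\E\bs\Psi_{12}\|\le C_*(\|\bs z\|+\delta).
\end{equation}

\smallskip\noindent\emph{Step 3: the variance.}
Write $W=W_\delta(S_1-S_2)$. Then $\|\bs\Psi_{12}\|\le ZW$, where
\[
Z=C_*(\|\X_1\|+\|\X_2\|)(|Y_1|+|Y_2|)\,1\{|S_1|,|S_2|\le3R+1\}.
\]
When the indicator is one, $\E(Y_i^2\mid V_i,\X_i)\le C_*\Lambda^{2r}$. Since $q\le M_1$, the conditional mean of $W$, given one observation and the covariates of the other, is at most $M_1$. Thus
\[
\E(Z^2W)\le C_*\E\{(\|\X_1\|^2+\|\X_2\|^2)\Lambda^{2r}\}\le C_*p,
\]
where the last step applies H\"older's inequality to each coordinate.

As $W\le1/(2\delta)$, it follows that $\E\|\bs\Psi_{12}\|^2\le C_*p/\delta$. If $O_i$ denotes either observation, the conditional Cauchy--Schwarz inequality gives
\[
\E\|\E(\bs\Psi_{12}\mid O_i)\|^2\le\E\{\E(Z^2W\mid O_i)\E(W\mid O_i)\}\le C_*p .
\]
The batch average is a U-statistic of order two with the symmetrized kernel. Hoeffding's variance formula gives
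\[
\E\|\bs\Psi^{(j)}-\E\bs\Psi^{(j)}\|^2\le C_*\Bigl(\frac p\ell+\frac p{\ell^2\delta}\Bigr)\le\frac{C_*p}\ell .
\]
Together with \eqref{eq:meanbound} and $\delta^2\le p/\ell$, this proves \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
Condition on $\widehat{\bs\beta}$. Let $\mathcal B_j$ be the event that $\widehat S$ falls in interval $j$, let $P_j=\PP(\mathcal B_j)$, and let $N_j$ be the number of Step 3 observations in that interval. Given $N_j\ge1$, Jensen's inequality bounds the eighth moment of their average outcome by $\E(Y^8\mid\mathcal B_j)$. Summing with weights $P_j$ gives $\E(\E^\circ\widehat m^8)\le\E Y^8$, which proves the first claim.

Let $\bar m$ equal $\E(Y\mid\mathcal B_j)$ on $\mathcal B_j$ and zero outside the cover. Then
\[
\E\{\E^\circ(\widehat m-\bar m)^2\}
\le\sum_j\E(Y^21_{\mathcal B_j})\,\E\Bigl\{\frac1{\max(N_j,1)}\Bigr\}
\le\sum_j\E(Y^21_{\mathcal B_j})\min\Bigl(1,\frac6{n_0P_j}\Bigr).
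\]
The intervals with $P_j\ge n_0^{-1/2}$ contribute $O(n_0^{-1/2})$. The others have total probability $O(n_0^{-1/4})$, and contribute $O(n_0^{-1/8})$ by the Cauchy--Schwarz inequality. Hence $\E^\circ(\widehat m-\bar m)^2=\op(1)$.

The function $\bar m$ is the $L^2$ projection of $m$ onto the span of the indicators $1_{\mathcal B_j}$. Fix $L\ge1$ and put $g_L(t)=g(t)\chi(t/L)$, which has compact support and a finite Lipschitz constant $C_L$. Since $\E S^2$ and $\E m^4$ are bounded,
\[
\E\{m-g_L(S)\}^2\le\E(m^21\{|S|>L\})=O(1/L)
\]
uniformly in $n$. For large $n_0$ the cover contains the support of $g_L$. Comparing $\bar m$ with the step function that agrees with $g_L$ at the midpoints of the intervals gives
\[
\{\E^\circ(\bar m-m)^2\}^{1/2}\le O(L^{-1/2})+C_L\bigl(C\|\widehat{\bs\beta}-\bs\beta\|+n_0^{-1/8}\bigr).
\]
By Theorem~\ref{thm:index} and $p=o(n_0)$, the last term is $\op(1)$. As $L$ is arbitrary, $\E^\circ(\widehat m-m)^2=\op(1)$. Finally, H\"older's inequality gives
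\[
\E^\circ(\widehat m-m)^4\le\{\E^\circ(\widehat m-m)^2\}^{2/3}\{\E^\circ(\widehat m-m)^8\}^{1/3}=\op(1).\qedhere
\]
\end{proof}

\end{document}
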